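# Lifting Sample Complexity to Turnstile Space

Claude

*Autonomous unpublished manuscript*

A turnstile stream inserts and deletes items of $[n]$. When the question about the surviving items is not known until the stream ends, the usual remedy is to keep $\ell_0$-samplers, which return uniformly random survivors. This note asks whether anything beats that remedy. For the tasks defined below, and under the conditions of the Main Theorem, sampling is optimal. When many samples are needed, it is optimal including the leading constant: each sample costs $(\frac12+o(1))\ln n\log n$ bits. Throughout, $\log$ is base 2.

A *task* $\Pi$ consists of a set $\mathcal P$ of distributions on $\sigma\ge2$ colors, and a nonempty set of acceptable answers for each $p\in\mathcal P$. It has *resolution* $g$ if every probability in every $p\in\mathcal P$ is a multiple of $1/g$. We compare two ways of solving it with error at most $\delta$.

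- A *sampling algorithm* chooses a number, possibly at random, receives that many independent samples from $p$, and answers. Let $k_\delta$ be the infimum of the expected number of samples.
- A *streaming algorithm* reads updates to a vector $x$ that stays in $\{0,1\}^n$. It then gets read-only access to a coloring of $[n]$. The support of $x$ is nonempty, its color distribution $p$ is promised to lie in $\mathcal P$, and the answer must be acceptable for $p$. Random coins are free, and the input does not depend on them. The memory size may depend on the coins. Let $\mathsf s_\delta$ be the infimum of its expectation.

We call $\Pi$ *nontrivial* if every algorithm that takes no samples has error at least $1/3$ on some $p$.

Jowhari, Sağlam and Tardos [JST11] gave an $\ell_0$-sampler with $O(\log^2 n\log\frac1\delta)$ bits, and an $\Omega(\log^2 n)$ lower bound. Nelson, Pachocki and Wang [NPW17] nearly closed the gap with an encoding argument. Kapralov et al. [KNP+17] closed it, and showed that reporting $\kappa$ survivors takes $\Theta((\kappa+\log\frac1\delta)\log^2 n)$ bits when $\kappa+\log\frac1\delta\le n^{0.99}$. These lower bounds need answers that name items. Yu [Yu21] proved an $\Omega(\log^2 n\log\frac1\delta)$ bound for one decision task, telling the color of a monochromatic support, when $e^{-n^{1/4}}<\delta<\log^{-4}n$. One sample solves that task. We are not aware of an earlier tight bound for general tasks, or of an exact leading constant even for drawing samples.

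Let $w=\lceil\max\{\sigma,\,g,\,\log\frac1\delta,\,\log n\}\rceil$. We take $n$ large and assume

$$\delta\le\tfrac14,\qquad w\le n^{1/200}.\tag{1}$$

**Main Theorem.** *Let $\Pi$ be a task of resolution $g$, and assume (1).*

*(a) If $\Pi$ is nontrivial, then, with absolute constants,*

$$\Omega\big((k_\delta+\log\tfrac1\delta)\log^2 n\big)\le \mathsf s_\delta\le O\big((k_{\delta/2}+\log\tfrac1\delta)\log^2 n\big).$$

*(b) If $w=n^{o(1)}$, $k_\delta/\log\frac1\delta\to\infty$ and $k_{\delta/2}=O(k_\delta)$, then*

$$\mathsf s_\delta=(\tfrac12+o(1))\,k_\delta\ln n\log n.$$

*Under the same conditions, the optimal space for streams without deletions is $(1+o(1))\,k_\delta\log n$.*

The condition $k_{\delta/2}=O(k_\delta)$ holds for decision tasks and for estimating a real number, by majority or median. For every task covered by (b), deletions multiply the space by $(\frac12+o(1))\ln n$. We do not determine the leading constant when $k_\delta=O(\log\frac1\delta)$, which includes the case of a single sample.

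All our lower bounds hold for a one-way game with public coins. Alice has $A\subseteq[n]$. Bob has $T\subsetneq A$ and the coloring, and must solve $\Pi$ on $A\setminus T$. A streaming algorithm gives a protocol: Alice inserts $A$ and sends the memory, and Bob deletes $T$. In Sections 1–3 we fix a protocol with error $\delta$ and expected cost $\mathsf s$. We write $M$ for the message together with the coins, so $I(M;A)\le\mathsf s$ whenever $A$ is independent of the coins.

Section 1 converts the protocol into a sampling algorithm with about $\mathsf s/\log n$ samples. It adapts presampling [Unr07, CDGS18] and query-to-communication lifting [GPW17]. Section 2 contains the main new step, which uses deletions to save another factor of $\frac12\ln n$. Section 3 adds the $\log\frac1\delta$ term, Section 4 builds a matching sampler, and Section 5 collects the consequences.

Put $\gamma=w^{-5}$. The following lemma absorbs a small increase in the error.

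**Lemma 1.** *There is a learner that solves $\Pi$ from $w^4$ samples with error at most $\gamma\delta$. If some algorithm has error at most $(1+10\gamma)\delta$ and takes $k'$ samples in expectation, then $k_\delta\le k'+1$.*

*Proof.* The learner rounds the empirical frequencies to multiples of $1/g$. By Hoeffding's inequality it recovers $p$ except with probability $2we^{-w^2/2}\le\gamma\delta$. For the second claim, run the learner with probability $12\gamma$ and the given algorithm otherwise. The error is at most $\delta$, and the expected number of samples grows by at most $12/w$. □

**Remark 1.** *The hard streams consist of insertions followed by deletions, and the vector is always binary. So the lower bounds hold for strict turnstile streams, for items weighted by any power of their frequencies, and for nonlinear or non-uniform algorithms.*

## 1 $(1-o(1))\,k_\delta\log n$ Bits Lower Bound

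For a random variable $Y$ on a finite set $\Omega$, its *deficiency* is $\operatorname{def}(Y)=\log|\Omega|-H(Y)\ge0$. Suppose $\Omega$ is a product whose coordinates are partitioned into *bundles*. For a set $I$ of bundles, let $Y_I\in\Omega_I$ be the projection of $Y$ onto them. We call $Y$ *$r$-spread* if

$$\mathbb P(Y_I=y)\le r^{|I|}/|\Omega_I|\quad\text{for all } I \text{ and } y.$$

Here $|I|$ counts bundles, however large they are. The next lemma is the density-restoring partition of [GPW17], stated for Shannon entropy.

**Lemma 2.** *Let $r>1$. The support of $Y$ can be split into parts, each with a set $J$ of bundles, so that conditioned on a part, $Y_J$ is constant and $Y_{J^c}$ is $r$-spread. Averaging over the part,*

$$\mathbb E|J|\cdot\log r+\mathbb E\operatorname{def}(Y_{J^c}\mid\text{part})\le\operatorname{def}(Y)+2.$$

*Proof.* We remove parts one at a time. Suppose the remaining set has mass $\beta$. Take a maximal $J$ for which some $y$ satisfies $\mathbb P(Y_J=y\mid\text{remaining})\ge r^{|J|}/|\Omega_J|$. The empty set always qualifies. The next part consists of the remaining points with $Y_J=y$, and maximality makes $Y_{J^c}$ spread on it.

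This part has mass $\alpha\ge\beta r^{|J|}/|\Omega_J|$. Substitute that bound into

$$H(Y)=\sum_{\text{parts}}\alpha\big(\log\tfrac1\alpha+H(Y_{J^c}\mid\text{part})\big),$$

and use $\sum\alpha\log\frac1\beta\le\int_0^1\log\frac1\beta\,d\beta\le2$. □

Identify the colors with $\mathbb Z_\sigma$. For a multiple $q$ of $\sigma$, a *digit* is an element of $D=[q/\sigma]\times\mathbb Z_\sigma$. A *table* is a vector $\xi\in\mathbb Z_\sigma^{q/\sigma}$, and it gives the digit $(u,v)$ the color $v+\xi_u$. A table *planted at* $(y,z)$ is uniform among the tables that give the digit $y$ the color $z$.

**Lemma 3.** *Let $Y\in D^a$ be $r$-spread with at most $m$ bundles, where $1<r\le q/(mw^{20})$. Fix colors $z_1,\dots,z_a$. Draw $Y$, and then draw independent tables planted at $(Y_i,z_i)$. For every event $E$ that depends only on the tables,*

$$\mathbb P_{\rm uniform}(E)\le(1+3\gamma)\,\mathbb P_{\rm planted}(E)+\gamma\delta,$$

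*where the left side refers to independent uniform tables.*

*Proof.* All norms are taken under uniform measures. For $f\colon D\to\mathbb R$, define

$$(\mathcal K_zf)(\xi)=\frac\sigma q\sum_u f(u,z-\xi_u).$$

This is a sum of independent terms with total mean $\mathbb Ef$. We use the following inequality [Rio09, Proposition 2.1]: if $\ell>2$ and $\mathbb E(U'\mid U)=0$, then $\|U+U'\|_\ell^2\le\|U\|_\ell^2+(\ell-1)\|U'\|_\ell^2$. Take $\ell=w^2$, and let $\bar f_u$ be the mean of $f(u,\cdot)$. Adding the centered terms one at a time gives

$$\|\mathcal K_zf\|_\ell^2\le(\mathbb Ef)^2+\ell\,\frac{\sigma^2}{q^2}\sum_{u,v}\big(f(u,v)-\bar f_u\big)^2\le(\mathbb Ef)^2+\rho^2\operatorname{Var}f,$$

where $\rho^2=w^4/q<1$. The right side is $\|\mathcal T f\|_2^2$ for the invertible operator $\mathcal Tf=\mathbb Ef+\rho(f-\mathbb Ef)$. So $\mathcal K_z\mathcal T^{-1}$ is a contraction from $L_2$ to $L_\ell$. Since $\ell\ge2$, Minkowski's integral inequality shows that tensor products of such contractions are contractions.

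Now let $f$ be the density of $Y$. The density of the planted tables is $\Lambda=(\mathcal K_{z_1}\otimes\dots\otimes\mathcal K_{z_a})f$. Let $f=\sum_{S\subseteq[a]}f^{=S}$ be the orthogonal Efron–Stein decomposition. Applying the contraction bound to $f-1$,

$$\|\Lambda-1\|_\ell^2\le\sum_{S\ne\emptyset}\rho^{2|S|}\,\|f^{=S}\|_2^2 .$$

Group the sets $S$ by the set $I$ of bundles they meet, so that $|S|\ge|I|$. The squared norms in one group sum to at most $\|f_I\|_2^2$, where $f_I$ is the density of $Y_I$. As $0\le f_I\le r^{|I|}$ and $\mathbb Ef_I=1$, this is at most $r^{|I|}$. Hence

$$\|\Lambda-1\|_\ell^2\le(1+\rho^2r)^m-1\le2w^{-16}\le\gamma^2 .$$

By Markov's inequality, $\mathbb P_{\rm uniform}(\Lambda<1-2\gamma)\le2^{-\ell}\le\gamma\delta$. Outside this event $1\le(1+3\gamma)\Lambda$, which proves the lemma. □

Let $G=gw^{14}\le w^{15}$. A *layout* consists of $(G-1)b$ disjoint *blocks* in $[n]$, for some $b\ge1$, together with a map from each block to $D$. The blocks are grouped into bundles $2,\dots,G$ of $b$ blocks each. A table for a block colors its items through their digits.

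A random pair $(A,T)$, independent of the coins, *fits* the layout if $A\setminus T$ always has one item in each block and exactly $b$ other items. The other items form bundle 1. Let $Y_i$ be the digit of the survivor in block $i$. A *view* is a function $V$ of $A$, $T$ and the coins that determines both $M$ and $T$.

Bundles also appear in [NPW17], where they limit the number of adaptive queries. Here they let us use Lemma 3 when there are far more than $q$ survivors. Assume $q\ge w^{50}$, and set $r=q/w^{35}$.

**Algorithm 1** A Sampling Algorithm Built from the Protocol.

1. Draw $(A,T)$ and the coins, and compute $V$ and $Y$.
2. Apply Lemma 2 to the law of $Y$ given $V$. Let $J$ belong to the part that contains $Y$.
3. If $|J|+1>w^4$, run the learner of Lemma 1 and stop.
4. Take $|J|+1$ samples from $p$. Call them $z_1$ and $z_h$ for $h\in J$.
5. Give the color $z_1$ to all items outside the blocks.
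6. For each block $i$ in a bundle $h\in J$, use a table planted at $(Y_i,z_h)$. For every other block, use a uniform table.
7. Return Bob's answer on $M$, $T$ and this coloring.

**Lemma 4.** *For every layout with $q\ge w^{50}$, every fitting pair and every view,*

$$\mathbb E\operatorname{def}(Y\mid V)\ge(k_\delta-3)\log(q/w^{35}).$$

*Proof.* Fix $p\in\mathcal P$ and consider the following experiment. Give the $G$ bundles colors $z_1,\dots,z_G$, uniformly among the assignments with frequencies exactly $p$. Use $z_1$ outside the blocks, and plant the table of every block so that its survivor gets the color of its bundle. The color distribution of $A\setminus T$ is then $p$, and the input is independent of the coins. So Bob's answer is unacceptable for $p$ with probability at most $\delta$.

Condition on $V$, the part, the colors $z$, and the tables of the bundles in $J$. Since $Y_J$ is constant on the part, $Y_{J^c}$ is still $r$-spread. Bob's answer now depends only on the remaining tables. By Lemma 3, making those tables uniform raises the error to at most $(1+4\gamma)\delta$.

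The modified experiment uses only $j=|J|+1$ of the bundle colors, drawn without replacement. Positive probabilities in $p$ are at least $1/g$. So for $j\le w^4$, every sequence of $j$ colors has at least $(1-jg/G)^j\ge1-\gamma$ times its probability under independent sampling. The error of Algorithm 1 is therefore at most

$$\frac{1+4\gamma}{1-\gamma}\,\delta+\gamma\delta\le(1+10\gamma)\delta .$$

It takes at most $|J|+1$ samples, and it chooses this number before seeing any. Lemmas 1 and 2 give $k_\delta\le2+(\mathbb E\operatorname{def}(Y\mid V)+2)/\log r$. Finally, $\log r\ge2$. □

**Theorem 1.** *Assume (1) and $w=n^{o(1)}$. Then $\mathsf s\ge(1-o(1))(k_\delta-3)\log n$, even if $T$ is always empty.*

*Proof.* Take $b=1$ and blocks of size $q=\sigma\lfloor n/(G\sigma)\rfloor$, each identified with $D$. Let $A$ contain an independent uniform item from each block and one fixed item outside them. With $V=M$ we have $\mathbb E\operatorname{def}(Y\mid V)=I(Y;M)\le\mathsf s$. Apply Lemma 4. □

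## 2 $(\frac12-o(1))\,k_\delta\ln n\log n$ Bits Lower Bound

Alice does not know how many items survive, so she should have to pay at every scale. The obstacle is that information accumulates. At one scale, the deficiency of the survivors also counts the parts of the message meant for smaller scales. It can be of order $\mathsf s$ at most scales.

To isolate one scale, we write each item as a string of $d$ digits and let its color depend on *one* digit, chosen at random in each block. The other digits stay hidden and act as noise. We show that the chosen digits carry no more information than a random $1/d$ fraction of the whole items. That quantity telescopes over the scales. Conditional information about a memory state was also used as a submodular set function in [GH26], for a geometric problem.

### 2.1 Protocol

Fix an integer $L\ge3$. Let $q$ be the largest multiple of $\sigma$ with $Lq^L\le n$, and assume $q\ge w^{50}$. Inside $[n]$, reserve $G$ spare items and $L-2$ layers. Layer $j\in\{1,\dots,L-2\}$ has $q^j$ blocks, each identified with $D^{L-j}$.

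Alice's set $A$ contains the spare items and an independent uniform item from every block. Let $X$ be the string of all digits of these items. For a set $S$ of digit positions, put

$$F(S)=I(M;X_S).$$

Then $F$ is monotone and $0\le F\le\mathsf s$. Bob's input has two parameters, a layer $j$ and a rate $\lambda\in[G^3/q,1]$. Write $d=L-j$.

**Algorithm 2** Bob's Input at Layer $j$ and Rate $\lambda$.

1. Make each block of layer $j$ *live* independently with probability $\lambda$. Let $N$ be the set of live blocks.
2. In each live block, independently mark one of the $d$ digit positions uniformly at random. Let $P$ be the set of marked positions.
3. Put into $T$ the items of $A$ in layers above $j$ and in the non-live blocks of layer $j$. Let $C$ be the set of their digit positions.
4. Put spare items into $T$ so that fewer than $G$ of them survive and $|A\setminus T|=Gb$ for an integer $b$.
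5. If $|N|\ge(G-1)b$, use the first $(G-1)b$ live blocks as the layout. Map each item to its digit in the marked position.

### 2.2 Analysis

Let $\Phi_j(\lambda)=\mathbb EF(C)$. This is defined for all $\lambda\in[0,1]$ by steps 1 and 3.

**Lemma 5.** *If $k_\delta\ge3$, then $\mathbb E[F(C\cup P)-F(C)]\ge(1-\frac1w)(k_\delta-3)\log(q/w^{35})$.*

*Proof.* The size of $N$ is binomial with mean at least $G^3q^{j-1}$. By Chebyshev's inequality, $|N|\ge G^3q^{j-1}/2$ with probability at least $1-1/w$. Fix such an $N$ and any $P$.

The lower layers and the spare items contribute at most $2q^{j-1}+G\le b$ survivors. So $|N|\ge(G-1)b$, the layout is defined, and $(A,T)$ fits it. The pair $V=(M,X_C)$ is a view. Since $Y$ is uniform, independent of $X_C$, and a substring of $X_P$,

$$\mathbb E\operatorname{def}(Y\mid V)=I(Y;M\mid X_C)\le F(C\cup P)-F(C).$$

Lemma 4 bounds the left side from below. For all other $N$, the difference is nonnegative. □

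**Lemma 6.** $\mathbb EF(C\cup P)\le\Phi_j\big((1-\frac1d)\lambda\big)$.

*Proof.* Let $e_1,\dots,e_d$ be the positions of one block, and let $S$ be any set of positions outside it. The digits $X_{e_i}$ are independent given $X_S$, so

$$\sum_{i=1}^d I(M;X_{e_i}\mid X_S)\le I(M;X_{e_1},\dots,X_{e_d}\mid X_S).$$

Equivalently,

$$\frac1d\sum_{i=1}^dF(S\cup\{e_i\})\le\frac1d\,F(S\cup\{e_1,\dots,e_d\})+\Big(1-\frac1d\Big)F(S).$$

So for one live block we may replace the marked position by all $d$ positions with probability $1/d$, and by none otherwise, without decreasing the expectation of $F$. Do this for each live block in turn. In the resulting set, each block of layer $j$ is independently absent with probability $(1-\frac1d)\lambda$, and is otherwise fully present. □

**Theorem 2.** *Assume (1) and $k_\delta\ge3$. Then $\mathsf s=\Omega((k_\delta-3)\log^2n)$. If $w=n^{o(1)}$, then*

$$\mathsf s\ge(\tfrac12-o(1))(k_\delta-3)\ln n\log n .$$

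*Proof.* In layer $j$, use all rates $\lambda=(1-\frac1d)^i$, $i\ge0$, that are at least $G^3/q$. Since $\ln\frac d{d-1}\le\frac1{d-1}$, there are at least $(d-1)\ln(q/w^{45})$ of them. By Lemmas 5 and 6, each satisfies

$$\Phi_j\big((1-\tfrac1d)\lambda\big)-\Phi_j(\lambda)\ge(1-\tfrac1w)(k_\delta-3)\log(q/w^{35}).$$

The left sides sum to at most $F(\text{layers}\ge j)-F(\text{layers}>j)$, and these differences sum over $j$ to at most $\mathsf s$. As $d$ runs from $2$ to $L-1$, we obtain

$$\mathsf s\ge\Big(1-\frac1w\Big)\frac{(L-1)(L-2)}2\,(k_\delta-3)\,\ln\frac q{w^{45}}\,\log\frac q{w^{35}}.\tag{2}$$

For $L=3$, assumption (1) gives $q\ge n^{1/4}\ge w^{50}$, and (2) yields the first claim.

If $w=n^{o(1)}$, every fixed $L$ is allowed for large $n$, and $q=n^{1/L-o(1)}$. The coefficient of $(k_\delta-3)\ln n\log n$ in (2) then tends to $(L-1)(L-2)/(2L^2)$. This is arbitrarily close to $\frac12$ for large $L$. □

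## 3 $\Omega(\log^2n\log\frac1\delta)$ Bits Lower Bound

We now show that a cheap protocol with small error gives an algorithm with no samples at all. We combine Lemmas 2 and 3 with the thinning process of [NPW17]. Yu [Yu21] used a related combination for his decision task.

Take $m=g\lfloor n^{1/4}\rfloor$ blocks of size $q=\sigma\lfloor n/(m\sigma)\rfloor$, each identified with $D$ and each forming its own bundle. Alice holds an independent uniform item $X_i$ from every block. Set

$$r=\frac q{mw^{20}}\ge n^{1/3},\qquad K=\frac3{5\pi^2}\ln\frac1\delta,\qquad R=\Big\lfloor\frac{K\ln n}{20}\Big\rfloor .$$

Let $a_0=m$, and let $a_{i+1}$ be the largest multiple of $g$ that is at most $e^{-1/K}a_i$. Since $0.08\le K\le w$, we have $a_{i+1}\ge e^{-2/K}a_i$ whenever $a_i\ge n^{1/8}$. By induction, $a_i\ge mn^{-1/10}\ge n^{1/8}$ for all $i\le R$.

**Algorithm 3** Thinning.

Start with the transcript $M$, the live set $N_0=[m]$, and no exposed blocks. For $i=0,\dots,R-1$:

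1. If no block of $N_i$ is exposed, apply Lemma 2 to the law of $X_{N_i}$ given the transcript. Append the part, and call the blocks in its set $J$ exposed. If $J=\emptyset$, call round $i$ *quiet*.
2. Let $h_i$ be the first exposed block of $N_i$, or its first block if none is exposed.
3. Draw $N_{i+1}$ uniformly among the subsets of $N_i\setminus\{h_i\}$ of size $a_{i+1}$.
4. Append $N_{i+1}$ and the items in the blocks of $N_i\setminus N_{i+1}$. Call those blocks exposed.

### 3.1 Analysis

**Lemma 7.** *If $\mathsf s\le\frac1{20}R\log r$, then some round is quiet with probability at least $0.9$.*

*Proof.* Track the expected deficiency of the items in unexposed blocks, given the transcript. It starts at most $\mathsf s$ and is never negative. By Lemma 2, step 1 increases it by at most $2-\mathbb E|J|\log r$, where $J=\emptyset$ if the step is skipped. The other steps draw fresh randomness and reveal coordinates, which cannot increase it.

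So the sets $J$ have expected total size at most $(\mathsf s+2R)/\log r\le R/10$. Every round that is not quiet removes from the live set a block $h_i$ that belongs to one of these sets. Hence at most $R/10$ rounds are not quiet, in expectation. □

The next calculation is essentially the one used in [KNP+17] to analyze thinning.

**Lemma 8.** *For every $i<R$ and every set $N$ of size $a_i$,*

$$\mathbb P(N_i=N\mid X,\text{coins})\le\delta^{-1/10}\Big/\binom m{a_i}.$$

*Proof.* Write $a=a_i$, and let $(y)_a$ be the falling factorial. Given any history with $N\subseteq N_j$, the probability that $N\subseteq N_{j+1}$ is at most $(a_{j+1})_a/(a_j-1)_a$. The product of these bounds over $j<i$ is

$$\binom ma^{-1}\prod_{j<i}\frac1{1-a/a_j}\le\binom ma^{-1}\prod_{l\ge1}\frac1{1-e^{-l/K}} .$$

The natural logarithm of the last product is at most

$$K\int_0^\infty-\ln(1-e^{-y})\,dy=\frac{\pi^2K}6=\frac1{10}\ln\frac1\delta.\qquad\square$$

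**Theorem 3.** *Assume (1). If $\Pi$ is nontrivial, then $\mathsf s=\Omega(\log^2n\log\frac1\delta)$.*

*Proof.* Suppose $\mathsf s\le\frac1{20}R\log r$, and let $i$ be the round from Lemma 7. Fix $p\in\mathcal P$.

For a set $N$ of $a_i$ blocks, define an input as follows. Put Alice's items outside $N$ into $T$. Assign colors with frequencies $p$ to the blocks of $N$ in a fixed way, and plant their tables accordingly. Give all items outside these blocks the color 0. For fixed $N$, the error is at most $\delta$. By Lemma 8, the error for $N=N_i$ is at most $\delta^{9/10}$.

Condition on a transcript up to step 1 of round $i$ in which that round is quiet. It determines $M$ and $T$, and it leaves $X_{N_i}$ $r$-spread. Replace the planted tables by uniform ones. By Lemma 3, the probability that round $i$ is quiet and the answer is unacceptable for $p$ is at most $(1+3\gamma)\delta^{9/10}+\gamma\delta$.

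This experiment no longer depends on $p$. Running it conditioned on round $i$ being quiet solves $\Pi$ with no samples, and with error at most $4^{-9/10}/0.9+o(1)<\frac13$. This contradicts nontriviality, so $\mathsf s>\frac1{20}R\log r$. □

## 4 $(\frac12+o(1))\,\kappa\ln n\log n$ Bits Upper Bound for $\kappa$ Samples

Like [JST11], we combine subsampling with sparse recovery. To reach the constant $\frac12$, we use many closely spaced, disjoint levels of small capacity, and we collect items from all levels that can be decoded.

Fix $0<\eta\le\frac1{10}$ and a failure probability $\delta'<1$. Let $\kappa_0=\lceil3\eta^{-3}\ln\frac2{\eta\delta'}\rceil$. For $\kappa\ge\kappa_0$, set

$$\mu=(1+3\eta)\kappa,\qquad \nu=\eta\mu+1,\qquad B=\lceil(1+\eta)\nu\rceil,\qquad n_j=\lfloor ne^{-\eta j}\rfloor .$$

We use a standard property of BCH codes (see [DORS08]). A set of at most $B$ nonzero elements of $\mathbb F_{2^b}$ can be recovered efficiently from its power sums with exponents $1,3,\dots,2B-1$.

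**Algorithm 4** The Sampler.

1. Relabel $[n]$ by a public random permutation. For each $j\ge0$ with $n_j\ge1$, level $j$ consists of the labels in $(n_{j+1},n_j]$.
2. View the labels of level $j$ as nonzero elements of $\mathbb F_{2^{b_j}}$, where $b_j=\lfloor\log n_j\rfloor+1$. Maintain the number of survivors in the level and their $B$ power sums.
3. At the end, add the counters to get the support size $a$. Decode every level whose counter is at most $B$, and let $Z$ be the set of recovered items.
4. If $|Z|<\min\{\kappa,a\}$, report failure.
5. Otherwise draw $\kappa$ independent uniform indices from $[a]$. Replace distinct indices by distinct, randomly chosen items of $Z$, and output the resulting sequence.

### 4.1 Analysis

**Lemma 9.** *Algorithm 4 fails with probability at most $\delta'$. Conditioned on not failing, it outputs $\kappa$ independent uniform survivors.*

*Proof.* The counters determine whether it fails. Given the counters, $Z$ is a uniform subset of the support of a fixed size, by symmetry. This proves the second claim.

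The counters are hypergeometric, so they obey the Chernoff bounds [Hoe63]. Let $j_0$ be the least $j\ge0$ with $ae^{-\eta j}\le\mu$. For $j\ge j_0$, the counter of level $j$ has mean $\nu_j\le\nu$, and these means sum to at most $\mu$. The function $y^{B-1}e^{-y}$ increases on $[0,\nu]$. So level $j$ overflows with probability at most

$$e^{-\nu_j}\Big(\frac{e\nu_j}B\Big)^B\le\frac{\nu_j}\nu\,e^{-\nu}\Big(\frac{e\nu}B\Big)^B\le\frac{\nu_j}\nu\,e^{-\eta^2\nu/3}.$$

Thus all levels $j\ge j_0$ are decoded, except with probability $\eta^{-1}e^{-\eta^3\kappa/3}$.

If $j_0=0$, these levels contain the whole support. Otherwise their total count has mean at least $e^{-\eta}\mu-1\ge(1+\eta)\kappa$, and it is below $\kappa$ with probability at most $e^{-\eta^2\kappa/3}$. The two failure bounds add up to at most $\delta'$. □

**Theorem 4.** *For binary vectors and free randomness, $\kappa$ independent uniform survivors can be produced with failure probability $\delta'$, using in the worst case at most*

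$$(1+5\eta)\max\{\kappa,\kappa_0\}\,(\ln n+1)\big(\tfrac12\log n+2\big)\ \text{ bits}.$$

*Proof.* We may assume $\kappa\ge\kappa_0$, by discarding extra samples. Level $j$ takes $(B+1)b_j$ bits. There are at most $\eta^{-1}\ln n+1$ levels, and the average of $b_j$ over them is at most $\frac12\log n+2$. Finally, $B+1\le(1+5\eta)\eta\kappa$. □

## 5 Tight Bounds

*Proof of the Main Theorem.* The lower bounds are Theorems 1, 2 and 3. For the upper bounds, let the public coins choose the sample size of a near-optimal sampling algorithm. Obtain that many survivors from Theorem 4 and look up their colors.

For (a), use an algorithm with error $\delta/2$, and take $\eta=\frac1{10}$ and $\delta'=\delta/2$.

For (b), fix a small $\eta$. Mix algorithms for errors $\delta$ and $\delta/2$ with weights $1-2\eta$ and $2\eta$. The mixture has error at most $(1-\eta)\delta$ and takes at most $(1+O(\eta))k_\delta$ samples in expectation. With $\delta'=\eta\delta$ we have $\kappa_0=o(k_\delta)$. So the expected space is at most $(\frac12+O(\eta))k_\delta\ln n\log n$ for large $n$, and $\eta$ is arbitrary.

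Without deletions, reservoir sampling stores one item per sample and one counter. □

We finish with three applications. Their upper bounds hold for worst-case space and need no promise on the color distribution.

**Corollary 1.** *Let $\delta\to0$, $\log\frac1\delta=o(\kappa)$ and $\kappa=n^{o(1)}$. The optimal space for reporting $\kappa$ distinct survivors of a binary vector (all of them, if there are fewer) with failure probability $\delta$ is*

$$(\tfrac12+o(1))\,\kappa\ln n\log n .$$

*The same holds for the corresponding one-way game, which is $\mathbf{UR}^{\subset}_\kappa$ in [KNP+17].*

*Proof.* For the upper bound, output items of $Z$ in Algorithm 4.

For the lower bound, the players first apply a public random permutation to their sets. A successful output is then a uniform $\kappa$-subset of $A\setminus T$. Take $g=\kappa^3$ and $\sigma=g^2$. Let $\mathcal P$ consist of the uniform distributions on $g$ colors, and ask for $\kappa$ distinct colors of positive probability. The protocol solves this task with error at most $\delta+1/\kappa=o(1)$.

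Now let $p$ be uniform in $\mathcal P$. An algorithm with fewer than $\kappa$ samples must guess an unseen color, so it succeeds with probability at most $1/g$. Hence the task needs $(1-o(1))\kappa$ samples in expectation, and Theorem 2 applies. □

**Corollary 2.** *Let $\varepsilon,\delta\to0$, with $1/\varepsilon$ and $\log\frac1\delta$ both $n^{o(1)}$. Suppose a subset of $[n]$ is revealed after the stream of a binary vector. The optimal space for estimating the fraction of survivors in that subset, within $\pm\varepsilon$ and with error probability $\delta$, is*

$$(\tfrac14+o(1))\,\varepsilon^{-2}\ln\tfrac1\delta\,\ln n\log n .$$

*Proof.* By Hoeffding's inequality, $\lceil\ln(4/\delta)/(2\varepsilon^2)\rceil$ samples give error $\delta/2$. Theorem 4 then gives the upper bound.

For the lower bound, let $g=2\lceil\varepsilon^{-2}\rceil$, and let $\varepsilon'$ be the least multiple of $1/g$ above $\varepsilon$. An estimate distinguishes the biases $\frac12\pm\varepsilon'$. In at least three quarters of the strings in $\{0,1\}^j$, the numbers of zeros and ones differ by at most $2\sqrt j$. Under either bias, each such string has probability at least $2^{-j}(1-4\varepsilon'^2)^{j/2}e^{-5\varepsilon'\sqrt j}$. So any test on $j$ samples has average error at least

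$$\tfrac38(1-4\varepsilon'^2)^{j/2}e^{-5\varepsilon'\sqrt j}.$$

For fixed $\eta>0$ and $j\le(1-\eta)\ln(1/\delta)/(2\varepsilon^2)$, this is at least $\delta^{1-\eta+o(1)}$. An algorithm with error $\delta$ can therefore choose such a $j$ only with probability $o(1)$. Thus $k_\delta\ge(1-o(1))\ln(1/\delta)/(2\varepsilon^2)$, and Theorem 2 applies. □

**Corollary 3.** *Let $\sigma$ be even, let $1/\varepsilon\ge4$ be an integer, and let $\sigma/\varepsilon\le n^{1/200}$. For a binary vector and a coloring revealed after the stream, consider deciding whether the survivors' color distribution is uniform or at least $\varepsilon$ from uniform in total variation. With error $\frac14$, this takes $\Theta(\sqrt\sigma\,\varepsilon^{-2}\log^2n)$ bits.*

*Proof.* For constant error, $O(\sqrt\sigma/\varepsilon^2)$ samples suffice [VV17], and Theorem 4 supplies them. With a fixed sample size and error $\frac13$, $\Omega(\sqrt\sigma/\varepsilon^2)$ samples are needed, even when the alternatives have all probabilities in $\{(1\pm2\varepsilon)/\sigma\}$ [Pan08]. This restricted task is nontrivial and has resolution $\sigma/\varepsilon$. An algorithm with error $\frac14$, cut off at 12 times its expected sample size, has error at most $\frac13$. So $k_{1/4}=\Omega(\sqrt\sigma/\varepsilon^2)$, and part (a) of the Main Theorem applies. □
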